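\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\sd}[1]{\succeq^{sd}_{#1}}
\newcommand{\imp}{\vartriangleright}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\bT}{{\bar T}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vz}{\mathbf{z}}

\title{An Impossibility Theorem for Multi-Type Resource Allocation\\ with Lexicographic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{multi-type resource allocation problem (MTRA)}, each of $n$ agents is to receive one item from each of $p\ge2$ types. For indivisible items, Guo et al.\ (2020) proved that sd-efficiency and sd-envy-freeness conflict when preferences over bundles are unrestricted. They removed the conflict by assuming \emph{lexicographic} preferences, but their mechanism can be manipulated by an agent who misreports her importance order over the types.

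We prove that manipulation is unavoidable. For all $n\ge10$ and $p\ge2$, no mechanism for indivisible items is sd-efficient, sd-envy-free and sd-weak-strategyproof on the lexicographic domain. Any two importance orders with different most important types are enough. The theorem remains true if efficiency is required only relative to feasible lotteries, and envy is excluded only in each agent's most important type.

For these weaker requirements and $n\ge10$ we characterize the possible sets of importance orders: a mechanism exists if and only if all the orders share their most important type. With two types and $n\ge10$, the original requirements are compatible if and only if just one importance order is allowed.
\end{abstract}

\section{Introduction}

This paper asks how much of the \emph{probabilistic serial} (PS) mechanism of Bogomolnaia and Moulin~\cite{BM} can be kept in \emph{multi-type resource allocation problems} (MTRAs)~\cite{MX,Moulin} with indivisible items. An MTRA has $n$ agents and $p\ge2$ types, with $n$ items per type. Each agent needs a \emph{bundle} made of one item from every type, and ranks all such bundles strictly.

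With a single type, PS has four desirable properties:
(i)~\emph{decomposability}, meaning that its output can be carried out as a lottery;
(ii)~\emph{sd-efficiency};
(iii)~\emph{sd-envy-freeness}; and
(iv)~\emph{sd-weak-strategyproofness}.
The last three compare allocations by stochastic dominance.

Guo et al.~\cite[Theorem~1]{Guo} proved that with several types, (i)--(iii) are incompatible if agents may rank bundles arbitrarily. They then turned to \emph{lexicographic} preferences, where an agent has an \emph{importance order} over the types and compares two bundles on the most important type in which they differ. On this domain they came close to all four properties in two ways. Their \emph{lexicographic probabilistic serial} mechanism (LexiPS) satisfies (i)--(iii), and satisfies (iv) provided that importance orders are reported truthfully. The \emph{multi-type probabilistic serial} mechanism (MPS) of Wang et al.~\cite{Wang} satisfies (ii)--(iv), but not (i).

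The following variant of~\cite[Remark~3]{Guo} suggests that the weakness of LexiPS might be repairable.

\begin{example}\label{eg}
There are two agents and two types, food ($F$) and beverages ($B$).
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Agent & Importance order & Food & Beverages\\\hline
1 & $F\imp B$ & $1_F\succ 2_F$ & $1_B\succ 2_B$\\
2 & $B\imp F$ & $2_F\succ 1_F$ & $1_B\succ 2_B$\\\hline
\end{tabular}
\end{center}
Under LexiPS, each agent first consumes in her most important type, so agent~1 gets $1_F2_B$. If she reports $B\imp F$, she keeps $1_F$ and gains half of $1_B$. MPS, in contrast, gives each agent her favorite food and half of $1_B$ under both reports, and here its output is decomposable.
\end{example}

Guo et al.\ close their paper by asking which domains admit fair, efficient and strategyproof mechanisms for indivisible items. The first case to decide is their own domain:

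\medskip
\emph{Under lexicographic preferences, does any mechanism have all four properties of PS?}

\paragraph{Our Contributions.}
The answer is no for every $n\ge10$ and $p\ge2$ (\textbf{Theorem~\ref{thm:imp}}). Thus the impossibility of~\cite{Guo} returns on the lexicographic domain once agents are strategic, and for these $n$ no mechanism can improve on LexiPS by being weakly strategyproof against all misreports. Our theorem asks for less than~\cite[Theorem~1]{Guo} in three respects.
\begin{itemize}
\item \emph{Domain.} Only lexicographic preferences are used. Any two importance orders with different most important types suffice.
\item \emph{Efficiency.} The output need only be undominated among lotteries. The proof in~\cite{Guo} relies on a dominating assignment that cannot be implemented with indivisible items.
\item \emph{Fairness.} An agent need only be free of envy in her most important type. We call this \emph{top-type envy-freeness}.
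\end{itemize}
In exchange, it assumes sd-weak-strategyproofness and at least ten agents, so it does not formally imply the earlier theorem. Some additional axiom is necessary on this domain, because LexiPS satisfies the others. Some lower bound on $n$ is also necessary, because the four properties are compatible for two agents (Remark~\ref{rm:two}).

The condition on importance orders in Theorem~\ref{thm:imp} is exact. If all allowed orders share their most important type, a simple mechanism is decomposable, sd-efficient, top-type envy-free and sd-weak-strategyproof (\textbf{Theorem~\ref{thm:tps}}). For $n\ge10$, this characterizes the sets of importance orders that admit these properties. When moreover $p=2$, we obtain a characterization for the original properties (i)--(iv) (\textbf{Corollary~\ref{cor:char}}).

\paragraph{Related Work and Discussions.}
The closest work is~\cite{Guo}, whose model and axioms we use. The misreport in Example~\ref{eg}, which postpones a type where the agent faces no competition, comes from there and is one step of our proof. Wang et al.~\cite{Wang} give decomposable mechanisms for MTRAs with weaker guarantees, including an extension of random priority and an sd-efficient mechanism that treats equals equally.

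For a single type with multi-unit demands, Kojima~\cite{Kojima} showed that sd-efficiency, sd-envy-freeness and weak strategyproofness are incompatible. Aziz and Kasajima~\cite{AK} proved a similar result with anonymity and neutrality in place of envy-freeness. In those models every fractional assignment is decomposable. The obstruction here is of another kind, since MPS satisfies the three axioms when items are divisible.

Kawase, Sumita and Yokoi~\cite{KSY} measure efficiency among lotteries, as we do, and show that it can conflict with sd-envy-freeness under partition matroid constraints. Their agents rank single items, which orders bundles only partially. Chatterji and Liu~\cite{CL} study decomposability and sd-efficiency for bundles without a type structure.

Among deterministic mechanisms, Sikdar, Adal{\i} and Xia~\cite{SAX} use misreported importance orders to prove an impossibility for multi-type housing markets, where agents have endowments. Sikdar et al.~\cite{Seq} study mechanisms that run one rule per type. The mechanism of Theorem~\ref{thm:tps} is a composition of that kind.

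\paragraph{Structure of the paper.}
Section~\ref{sec:pre} gives the model and the properties. Section~\ref{sec:imp} proves the impossibility theorem. Section~\ref{sec:tps} treats domains with a common most important type and derives the characterizations. Section~\ref{sec:con} lists the cases that remain open.

\section{Preliminaries}\label{sec:pre}

The set of agents is $N=\{1,\dots,n\}$. Each of the $p$ types $T$ has its own set $D_T$ of $n$ items, and $\md=\prod_T D_T$ is the set of bundles. A \emph{profile} $R=(\succ_j)_{j\in N}$ lists a strict linear order on $\md$ for each agent.

An \emph{allocation} is a probability distribution on $\md$. For an allocation $q$ and an item $o$, we write $q(o)$ for the total share of the bundles containing $o$. For a set $S$ of items of one type, we write $q(S)=\sum_{o\in S}q(o)$. A \emph{fractional assignment} $P=(P_j)_{j\in N}$ gives each agent an allocation so that $\sum_jP_j(o)=1$ for every item $o$. It is \emph{discrete} if each agent gets a single bundle. It is \emph{decomposable} if it is a convex combination of discrete assignments. In a \emph{decomposition} we keep only the discrete assignments of positive weight.

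\begin{definition}[\textbf{lexicographic preference}]
A preference $\succ_j$ is \emph{lexicographic} if there are a linear \emph{importance order} on the types and a linear \emph{local preference} $\succ_j^T$ on each $D_T$ such that any two bundles are ranked by $\succ_j^T$, where $T$ is the most important type in which they differ.
\end{definition}

The first type in an importance order is its \emph{top type}. An \emph{upper set} of agent $j$ in type $T$ is an initial segment of $\succ^T_j$. For a nonempty set $\Omega$ of importance orders, $\ml(\Omega)$ is the domain of all lexicographic preferences whose importance order lies in $\Omega$. A \emph{mechanism} $f$ on a domain maps each profile of preferences from that domain to a fractional assignment.

\subsection{Desirable Properties}

\begin{definition}[\textbf{stochastic dominance}]
For allocations $q$ and $q'$, we write $q\sd{j}q'$ if, for every bundle $\vz$, the bundles that $j$ ranks at least as high as $\vz$ have at least as large a total share in $q$ as in $q'$. An assignment $Q$ \emph{dominates} $P$ if $Q\ne P$ and $Q_j\sd{j}P_j$ for all $j$.
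\end{definition}

\begin{definition}[\textbf{efficiency}]
An assignment is \emph{sd-efficient} if no fractional assignment dominates it. It is \emph{lottery-efficient} if no decomposable assignment dominates it.
\end{definition}

\begin{definition}[\textbf{envy-freeness}]
An assignment $P$ is \emph{sd-envy-free} if $P_j\sd{j}P_k$ for all agents $j,k$. At a lexicographic profile, $P$ is \emph{top-type envy-free} if $P_j(U)\ge P_k(U)$ for all agents $j,k$ and every upper set $U$ of $j$ in her top type.
\end{definition}

Clearly sd-efficiency implies lottery-efficiency. Also, sd-envy-freeness implies top-type envy-freeness, because the bundles containing an item of $U$ form an initial segment of $\succ_j$. A mechanism has one of the properties above if all its outputs do.

\begin{definition}[\textbf{sd-weak-strategyproofness}]
A mechanism $f$ is \emph{sd-weak-strategyproof} if, whenever two profiles $R,R'$ in its domain differ only in the preference of agent $j$,
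\[
f(R')_j\sd{j}f(R)_j\quad\Longrightarrow\quad f(R')_j=f(R)_j,
\]
where dominance refers to her preference in $R$.
\end{definition}

We use two known facts about a single type with $n$ agents, $n$ items and strict preferences. First, every Pareto optimal matching is the outcome of a \emph{serial dictatorship}, in which the agents, in some order, each pick their best remaining item~\cite{AS}. Second, PS is decomposable, sd-efficient, sd-envy-free and sd-weak-strategyproof~\cite{BM}. The second fact is needed only in Section~\ref{sec:tps}.

\section{Efficiency, Fairness and Strategyproofness for Indivisible Items}\label{sec:imp}

The proof of the following theorem builds a profile with two teams of agents, each team caring most about a different type. In each of the two types, a contest for one item can start a chain of displacements. Strategyproofness forces the chain to start with positive probability, and envy-freeness then forces it to reach its end with positive probability. If both chains do so, the two teams have a profitable trade.

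\begin{theorem}\label{thm:imp}
Let $n\ge10$ and $p\ge2$, and let $\Omega$ contain two importance orders with different top types. No mechanism on $\ml(\Omega)$ is decomposable, lottery-efficient, top-type envy-free and sd-weak-strategyproof.
\end{theorem}

\begin{proof}
Suppose that $f$ is such a mechanism. Let $\sigma_F,\sigma_B\in\Omega$ have top types $F\neq B$. Throughout, $T$ denotes one of $F$ and $B$, and $\bT$ denotes the other.

\medskip\noindent\textbf{(1) The profiles.}
Choose ten agents and split them into two teams, where \emph{team $T$} is $\{u_T,v_T,s_T,a_T,b_T\}$. In type $T$, name eight items
\[
x_1^T,\ x_2^T,\ x_3^T,\ y_1^T,\ y_2^T,\ y_3^T,\ d^T,\ e^T,
\]
and put $X^T=\{x_1^T,x_2^T,x_3^T\}$. We drop the superscript when the type is clear.

Table~\ref{tab:pref} gives the beginning of eight local preferences in type $T$. Agent $s_T$ has two possible lists. The other $n-8$ agents, who include $u_\bT$ and $v_\bT$, have pairwise different favorites among the $n-8$ unnamed items of type $T$. In every type other than $F$ and $B$, all $n$ agents have pairwise different favorites. Complete all these local preferences in an arbitrary but fixed way.

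\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}\hline
Agent & Local preference in type $T$\\\hline
$u_T$ & $x_1\succ x_2\succ x_3\succ y_1\succ e\succ\cdots$\\
$v_T$ & $x_1\succ x_2\succ x_3\succ d\succ e\succ\cdots$\\
$s_T$ (long list) & $y_1\succ x_1\succ x_2\succ x_3\succ y_2\succ e\succ\cdots$\\
$s_T$ (short list) & $y_1\succ e\succ\cdots$\\
$a_T$ & $y_2\succ y_3\succ e\succ\cdots$\\
$b_T$ & $y_3\succ e\succ\cdots$\\\hline
$a_\bT$ & $x_2\succ x_1\succ e\succ\cdots$\\
$b_\bT$ & $x_3\succ x_1\succ x_2\succ e\succ\cdots$\\
$s_\bT$ & $d\succ e\succ\cdots$\\\hline
\end{tabular}
\caption{Local preferences in type $T\in\{F,B\}$.}\label{tab:pref}
\end{table}

Call a profile in $\ml(\Omega)$ \emph{admissible} if it has these local preferences and, for both $T$, agents $u_T$ and $v_T$ report $\sigma_T$. Let $R^*$ be an admissible profile in which, for both $T$, all of team $T$ reports $\sigma_T$ and $s_T$ uses the long list.

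In type $T$, the agents other than $u_T$ and $v_T$ have pairwise different favorite items. We say that each of them \emph{owns} her favorite. The unowned items are $x_1$ and $e$.

\begin{claim}\label{cl:pat}
Let $R$ be admissible and let $A$ occur in a decomposition of $f(R)$. In each type other than $F$ and $B$, every agent gets her favorite item in $A$. In type $T\in\{F,B\}$, one of $u_T,v_T$ gets $x_1$. If $w$ denotes the other, then $A$ has one of the following seven patterns, and every owner not mentioned gets her own item.
\begin{center}
\begin{tabular}{|c|l|}\hline
Pattern & Items of type $T$\\\hline
1 & $w\mapsto x_2,\quad a_\bT\mapsto e$\\
2 & $w\mapsto e$\\
3 & $w\mapsto x_3,\quad b_\bT\mapsto e$\\
4 & $w=v_T\mapsto d,\quad s_\bT\mapsto e$\\
5 & $w=u_T\mapsto y_1,\quad s_T\mapsto e$\\
6 & $w=u_T\mapsto y_1,\quad s_T\mapsto y_2,\quad a_T\mapsto e$\\
7 & $w=u_T\mapsto y_1,\quad s_T\mapsto y_2,\quad a_T\mapsto y_3,\quad b_T\mapsto e$\\\hline
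\end{tabular}
\end{center}
Patterns 6 and 7 can occur only if $s_T$ uses the long list.
\end{claim}

The claim follows by listing the serial dictatorships in each type. Its proof is in Appendix~\ref{app}.

\medskip\noindent\textbf{(2) Shares forced by envy-freeness.}

\begin{claim}\label{cl:share}
Let $R$ be admissible, let $P=f(R)$, and fix $T$. Put $\alpha=P_{a_\bT}(x_2^T)$ and $\beta=P_{b_\bT}(x_3^T)$. Then $u_T$ and $v_T$ have the same share $\xi$ of $X^T$, and
\[
2\xi+\alpha+\beta=3,\qquad \xi\ge\tfrac79 .
\]
If $a_\bT$ reports $\sigma_T$, then $\alpha\ge\frac23$. If $b_\bT$ reports $\sigma_T$, then $\beta\ge\frac79$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:share}.}
By Claim~\ref{cl:pat}, items of $X$ go only to $u_T,v_T,a_\bT,b_\bT$. Among these items, $a_\bT$ can get only $x_2$, and $b_\bT$ can get only $x_3$. The sets $\{x_1,x_2\}$ and $X$ are upper sets of both $u_T$ and $v_T$ in their top type, so these two agents have equal shares of each set. Hence each has $(2-\alpha)/2$ of $\{x_1,x_2\}$, and $2\xi+\alpha+\beta=3$.

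Since $u_T$ does not envy $a_\bT$ on $\{x_1,x_2\}$, we have $(2-\alpha)/2\ge\alpha$, that is, $\alpha\le\frac23$. Since $u_T$ does not envy $b_\bT$ on $X$, we have $\xi\ge\beta$. Therefore $3\xi\ge3-\alpha\ge\frac73$.

If $a_\bT$ reports $\sigma_T$, then $\{x_1,x_2\}$ is an upper set in her top type. Comparing her with $u_T$ gives $\alpha\ge(2-\alpha)/2$, so $\alpha\ge\frac23$. If $b_\bT$ reports $\sigma_T$, the same comparison on $X$ gives $\beta\ge\xi\ge\frac79$.\hfill$\diamond$

\medskip\noindent\textbf{(3) Strategyproofness starts both chains.}
From now on, let $P^*=f(R^*)$.

\begin{claim}\label{cl:over}
For both $T$, we have $P^*_{u_T}(X^T)=P^*_{v_T}(X^T)<1$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:over}.}
The equality is part of Claim~\ref{cl:share}. We prove the inequality for $T=B$. The other case follows by exchanging $F$ and $B$.

Write $s=s_F$. Let $R$ be obtained from $R^*$ by changing only the preference of $s$: she now has importance order $\sigma_B$ and uses the short list in type $F$. This profile is admissible. Let $P=f(R)$. We will show that if the inequality fails, then $s$ gains at $R$ by reporting her preference in $R^*$.

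First consider $a_F$. Because $s$ uses the short list, Claim~\ref{cl:pat} shows that at $R$, agent $a_F$ gets her favorite item with certainty in every type except $B$. In type $B$ she gets $x_2^B$ or $e^B$. The same is true if she changes her reported importance order to $\sigma_B$, since the new profile is admissible and has the same local preferences. Her two allocations are therefore lotteries over the same two bundles. After the change she gets the better bundle with probability at least $\frac23$, by Claim~\ref{cl:share}. Hence sd-weak-strategyproofness gives
\[
P_{a_F}(x_2^B)\ge\tfrac23 .
\]
The same argument for $b_F$ gives $P_{b_F}(x_3^B)\ge\frac79$. By Claim~\ref{cl:share},
\[
P_{v_B}(X^B)\le\tfrac12\left(3-\tfrac23-\tfrac79\right)=\tfrac79 .
\]
Item $d^B$ goes only to $v_B$ or $s$, and $v_B$ does not envy $s$ on her upper set $X^B\cup\{d^B\}$. So $\frac79+1-P_s(d^B)\ge P_s(d^B)$, which gives
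\begin{equation}\label{eq:truth}
P_s(d^B)\le\tfrac89 .
\end{equation}

Now consider $R^*$, where the top type of $s$ is $F$ and $\{y_1^F\}\cup X^F$ is one of her upper sets. By Claim~\ref{cl:pat}, she never gets an item of $X^F$, and $y_1^F$ goes only to her or to $u_F$. Since she does not envy $u_F$, Claim~\ref{cl:share} gives
\[
P^*_s(y_1^F)\ \ge\ P^*_{u_F}(X^F)+P^*_{u_F}(y_1^F)\ \ge\ \tfrac79+1-P^*_s(y_1^F),
\]
and so
\begin{equation}\label{eq:lie}
P^*_s(y_1^F)\ge\tfrac89 .
\end{equation}

Suppose that $P^*_{v_B}(X^B)=1$. Then $v_B$ never gets $d^B$, so $P^*_s(d^B)=1$. We compare $P^*_s$ with $P_s$ using the preference of $s$ in $R$. In that preference the bundles containing $d^B$ come first. The best of them consists of $d^B$, $y_1^F$ and her favorite items of the other types, and by~\eqref{eq:lie} it has share at least $\frac89$ in $P^*_s$. There are two kinds of nonempty initial segment of this preference.
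\begin{itemize}
\item If all bundles in the segment contain $d^B$, its share is at least $\frac89$ in $P^*_s$. By~\eqref{eq:truth}, its share is at most $\frac89$ in $P_s$.
\item Otherwise the segment includes every bundle containing $d^B$, and its share in $P^*_s$ is $1$.
\end{itemize}
Thus $P^*_s\sd{s}P_s$. The two allocations differ in their share of $d^B$. This contradicts sd-weak-strategyproofness.\hfill$\diamond$

\medskip\noindent\textbf{(4) Envy-freeness completes both chains.}
Fix a decomposition of $P^*$.

\begin{claim}\label{cl:chain}
For both $T$, some assignment in the decomposition has pattern 7 in type $T$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:chain}.}
All of team $T$ has top type $T$ at $R^*$. We use Claim~\ref{cl:pat} in each of three steps.

If $u_T$ never gets $y_1$, then $s_T$ always does. By Claim~\ref{cl:over}, $u_T$ then envies $s_T$ on $X\cup\{y_1\}$. Hence $P^*_{s_T}(y_1)<1$.

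If $s_T$ never gets $y_2$, then $a_T$ always does. The share of $s_T$ in her upper set $\{y_1\}\cup X\cup\{y_2\}$ is then $P^*_{s_T}(y_1)<1$, so she envies $a_T$. Hence $P^*_{a_T}(y_2)<1$.

If $a_T$ never gets $y_3$, then $b_T$ always does, and $a_T$ envies $b_T$ on $\{y_2,y_3\}$. Hence $a_T$ gets $y_3$ with positive probability. This happens only in pattern 7.\hfill$\diamond$

\medskip\noindent\textbf{(5) A dominating lottery.}
Suppose that a discrete assignment has pattern 6 or 7 in type $T$. Then $u_T,s_T,a_T,b_T$ together hold $y_1,y_2,y_3,e$, while $a_\bT$ and $b_\bT$ hold their own items, which lie in $X$. For $h\in\{a_\bT,b_\bT\}$, to \emph{repair type $T$ at the expense of $h$} is to make the following changes in type $T$:
\begin{itemize}
\item give the item of $h$ to $u_T$;
\item give $y_1,y_2,y_3$ to their owners $s_T,a_T,b_T$;
\item give $e$ to $h$.
\end{itemize}
The result is again a discrete assignment. Agent $a_T$ gets a strictly better item of type $T$, and nobody except $h$ gets a worse one.

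\medskip\noindent\emph{Case 1: some assignment $A$ in the decomposition has pattern 6 or 7 in both types.}
In $A$, repair $F$ at the expense of $a_B$, and repair $B$ at the expense of $a_F$. Each of $a_F$ and $a_B$ gets a strictly better item of her top type, and so a strictly better bundle. Every other agent gets a weakly better item of each type. Replacing $A$ by the repaired assignment yields a decomposable assignment that dominates $P^*$.

\medskip\noindent\emph{Case 2: there is no such assignment.}
By Claim~\ref{cl:chain}, for each $T$ the decomposition contains an assignment $A^T$ with pattern 7 in type $T$. In type $\bT$, this assignment has one of patterns 1--5. In particular, $A^F\ne A^B$.

In type $\bT$, each of $a_T$ and $b_T$ holds either her own item or $e^\bT$. There is only one copy of $e^\bT$, so we can choose $h_T\in\{a_T,b_T\}$ who holds her own item of type $\bT$ in $A^T$.

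For each $T$, let $\hat A^T$ be obtained from $A^T$ by repairing type $T$ at the expense of $h_\bT$. Choose $\varepsilon>0$ no larger than the weights of $A^F$ and $A^B$, and put
\[
Q=P^*+\varepsilon\,(\hat A^F-A^F)+\varepsilon\,(\hat A^B-A^B).
\]
Then $Q$ is decomposable. Every agent other than $h_F$ and $h_B$ weakly gains from both repairs.

Now consider $h_T$, and let $\vt$ be her best bundle. Let $\vt'$ be $\vt$ with its item of type $\bT$ replaced by $e^\bT$.
\begin{itemize}
\item In $A^T$, she holds a bundle $\vz$ that differs from $\vt$ only by a worse item of type $T$. In $\hat A^T$, she holds $\vt$.
\item In $A^\bT$, the pattern in type $T$ is one of 1--5 and the pattern in type $\bT$ is 7, so she holds $\vt$. In $\hat A^\bT$, she holds $\vt'$.
\end{itemize}
The net effect on her allocation is to move a share $\varepsilon$ from $\vz$ to $\vt'$. Her top type is $T$, and in that type $\vt'$ contains her favorite item while $\vz$ does not. So she strictly prefers $\vt'$ to $\vz$. It follows that $Q$ dominates $P^*$.

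\medskip
Both cases contradict lottery-efficiency, which proves the theorem.
\end{proof}

A mechanism on a larger domain can be restricted to $\ml(\Omega)$ without losing any of its properties. This gives the following consequence.

\begin{corollary}\label{cor:main}
Let $n\ge10$ and $p\ge2$. On any domain of strict preferences that contains all lexicographic preferences, no mechanism is decomposable, lottery-efficient, sd-envy-free and sd-weak-strategyproof. In particular, none is decomposable, sd-efficient, sd-envy-free and sd-weak-strategyproof.
\end{corollary}

Besides the lexicographic domain itself, the corollary covers the strict additive preferences and the strict separable preferences.

\begin{remark}
Each axiom in Theorem~\ref{thm:imp} is needed, since on the lexicographic domain any three can be met.
\begin{itemize}
\item MPS lacks only decomposability (\cite[Theorem~2]{Wang} and~\cite[Proposition~2 and Theorem~6]{Guo}).
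\item LexiPS lacks only sd-weak-strategyproofness~\cite[Theorem~2]{Guo}.
\item Serial dictatorship over bundles, with a fixed order of agents, lacks only envy-freeness.
\item The uniform lottery over discrete assignments lacks only efficiency.
\end{itemize}
\end{remark}

\begin{remark}\label{rm:two}
For $n=2$ and lexicographic preferences, MPS has all four properties of PS. Only decomposability needs checking. In a type where the two favorites differ, each agent consumes her favorite throughout. In every other type, both consume the common favorite until time $\frac12$ and the other item afterwards. The output is therefore the even lottery between the two serial dictatorships.
\end{remark}

\section{MTRAs with a Common Most Important Type}\label{sec:tps}

We now show that the assumption on $\Omega$ in Theorem~\ref{thm:imp} cannot be weakened. In this section all orders in $\Omega$ have the same top type $T$. They may differ arbitrarily on the remaining types.

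\subsection{Algorithm for TopPS}

We write a bundle as $(o,\vz)$, where $o\in D_T$ and the \emph{remainder} $\vz$ has one item of every other type. A lexicographic preference with top type $T$ ranks the remainders in a way that does not depend on $o$.

\begin{algo}[\textbf{TopPS}]\leavevmode
\begin{enumerate}
\item Run PS on the local preferences in type $T$. Let $\pi_j(o)$ be the resulting share of agent $j$ in item $o$.
\item For $j=1,\dots,n$, let $\vz_j$ be the best remainder for agent $j$ that uses no item of $\vz_1,\dots,\vz_{j-1}$.
\item For each agent $j$ and each $o\in D_T$, give $j$ the share $\pi_j(o)$ of the bundle $(o,\vz_j)$.
\end{enumerate}
\end{algo}

\subsection{Properties}

\begin{theorem}\label{thm:tps}
For any $n$ and $p\ge2$, if all orders in $\Omega$ have the same top type, then TopPS is decomposable, sd-efficient, top-type envy-free and sd-weak-strategyproof on $\ml(\Omega)$.
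\end{theorem}

\begin{proof}
Let $P$ be the output. Decomposability and top-type envy-freeness follow from the corresponding properties of PS. For the other two properties we use two observations about an allocation $q$ with $q\sd{j}P_j$.
\begin{enumerate}
\item[(a)] The marginal of $q$ on $D_T$ weakly stochastically dominates $\pi_j$. Indeed, upper sets in the top type correspond to initial segments of $\succ_j$.
\item[(b)] If that marginal equals $\pi_j$, then every bundle with a positive share in $q$ has a remainder at least as good as $\vz_j$. Indeed, in $P_j$ the initial segment ending at $(o,\vz_j)$ carries the entire share of $o$ and of all better items of type $T$. The allocation $q$ can match this only if its entire share of $o$ lies in the segment.
\end{enumerate}

(1) (\textbf{sd-efficiency})
Suppose that $Q_j\sd{j}P_j$ for all $j$. By~(a) and the sd-efficiency of PS, the marginal of each $Q_j$ on $D_T$ is $\pi_j$. We show by induction that $Q_j=P_j$. If this holds for agents $1,\dots,j-1$, they exhaust the items of $\vz_1,\dots,\vz_{j-1}$. No remainder better than $\vz_j$ is then available to $j$, so~(b) gives $Q_j=P_j$.

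(2) (\textbf{sd-weak-strategyproofness})
Suppose that a misreport gives agent $j$ an allocation $q\sd{j}P_j$. By~(a) and the sd-weak-strategyproofness of PS, its marginal on $D_T$ is $\pi_j$. Her report does not affect $\vz_1,\dots,\vz_{j-1}$, so her new remainder is no better than $\vz_j$. By~(b), $q=P_j$.
\end{proof}

\begin{corollary}\label{cor:char}
Let $n\ge10$ and $p\ge2$, and let $\Omega$ be a nonempty set of importance orders.
\begin{enumerate}
\item[(I)] A decomposable, sd-efficient, top-type envy-free and sd-weak-strategyproof mechanism exists on $\ml(\Omega)$ if and only if all orders in $\Omega$ have the same top type.
\item[(II)] If $p=2$, a decomposable, sd-efficient, sd-envy-free and sd-weak-strategyproof mechanism exists on $\ml(\Omega)$ if and only if $|\Omega|=1$.
\end{enumerate}
Both statements remain true with lottery-efficiency in place of sd-efficiency.
\end{corollary}

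\begin{proof}
Necessity follows from Theorem~\ref{thm:imp}, noting that for $p=2$ distinct orders have distinct top types. Sufficiency in~(I) is Theorem~\ref{thm:tps}. For sufficiency in~(II), LexiPS is decomposable, sd-efficient and sd-envy-free, and it is sd-weak-strategyproof when importance orders cannot be misreported~\cite[Theorems~2 and~3]{Guo}. The last condition holds when $|\Omega|=1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

Lexicographic preferences reconcile efficiency with envy-freeness for indivisible items of several types. We have shown that, with ten or more agents, they do not reconcile these goals with even weak strategyproofness. The conflict arises as soon as the domain allows two different most important types.

Two cases remain open. The first is $3\le n\le9$. The second concerns $p\ge3$ and sets of several importance orders that share their top type. There TopPS guarantees only top-type envy-freeness, and we do not know whether full sd-envy-freeness is attainable together with the other three properties.

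\appendix
\section{Appendix: Proof of Claim~\ref{cl:pat}}\label{app}

The assignment $A$ is Pareto optimal within each type. Otherwise we could improve the matching of one type and leave the others unchanged. This makes some agent's bundle better and no agent's bundle worse. Substituting the result for $A$ in the decomposition would contradict lottery-efficiency.

Hence, in each type, $A$ is the outcome of a serial dictatorship. In a type other than $F$ and $B$, all favorites are different, so every agent gets hers.

Fix $T\in\{F,B\}$, and let $w$ be whichever of $u_T,v_T$ picks later. The other $n-1$ agents have pairwise different favorites, so everyone who picks before $w$ gets her favorite. In particular, when $w$ picks, $x_1$ is gone and $e$ is free. She therefore takes either $e$, or an item that she prefers to $e$ and whose owner has not yet picked. In the second case we call that owner \emph{displaced}.

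Until the displaced owner's turn, every agent takes her own item. The displaced owner then finds $e$ free, so she too either takes $e$ or displaces a later owner. The process continues in this way. Once $e$ is taken, all remaining agents get their own items.

It remains to follow this process through Table~\ref{tab:pref}.
\begin{itemize}
\item If $w$ takes $x_2$, then $a_\bT$ finds $x_2$ and $x_1$ gone and takes $e$. This is pattern~1.
\item If $w$ takes $e$, we have pattern~2.
\item If $w$ takes $x_3$, then $x_1$ and $x_2$ were already gone, so $b_\bT$ takes $e$. This is pattern~3.
\item If $w=v_T$ takes $d$, then $s_\bT$ takes $e$. This is pattern~4.
\item If $w=u_T$ takes $y_1$, then all of $X$ was already gone. So $s_T$ takes $e$, which is pattern~5, or she takes $y_2$, which requires the long list. In the latter case $a_T$ takes $e$, which is pattern~6, or takes $y_3$ and leaves $e$ to $b_T$, which is pattern~7.\qed
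\end{itemize}

\end{document}
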